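# THE SHARP ERROR OF THE RELAXED OPTIMALITY SYSTEM FOR THE OBSTACLE PROBLEM WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Key Words: Obstacle Problem, Relaxation, Optimality Conditions, State Constraints, Lower Bounds.

AMS Subject Classification: 49J20, 49K21, 35R35.

**Abstract**

We study the optimality system obtained by relaxing complementarity to $(y,\xi)\le\alpha$ in the control of the obstacle problem. We take the Laplacian in dimension $n\le3$, zero obstacle and source, and controls in a ball of $L^2$. Under any nonnegative pointwise upper bound on the state, every solution of this system approximates the optimal control to order $\alpha^{\theta}$ when the target is of class $C^s$, where $\theta=\min\{s/(2s+6),1/7\}$. Two examples show that this is the exact worst-case order over the unit ball of $C^s$, for every $s\ge0$. A third shows that under one linear state constraint, given by an element of $H^{-1}$, local solutions of the relaxed problems may converge to a nonoptimal point.

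## 1 Introduction

This paper concerns the accuracy of first order conditions for a relaxed control problem of obstacle type. Following Mignot and Puel [13], one may regard the reaction $\xi$ of the obstacle as a second control. Bergounioux [3] and Bergounioux and Tiba [4] then weaken the condition $(y,\xi)=0$ to $(y,\xi)\le\alpha$. In [4], global solutions of the relaxed problem are shown to converge and to satisfy an optimality system, which is proposed for computation. The authors doubt that the limit $\alpha\to0$ can be taken in this system. Since the relaxed problem is not convex, the system may also have other solutions. We determine how large their error can be.

Limits of relaxed stationary points have been studied by Scholtes [16] in finite dimension and by Hintermüller and Kopacka [9] for a regularized version of the present scheme. Both obtain forms of C-stationarity. Schiela and Wachsmuth [15] give rates for minimizers of a smoothing method. Conditions ensuring that a stationary point is optimal are found in Kunisch and Wachsmuth [11], Ahmad Ali, Deckelnick and Hinze [1], and Christof and Wachsmuth [7]. Pointwise state constraints are treated by Neitzel and Wachsmuth [14]. We know of no earlier error estimate, from above or below, for the whole solution set of the system in [4].

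Let $\Omega\subset\mathbb R^n$, $n\le3$, be a smooth bounded domain, $A=-\Delta$, and $\mathcal H=H^2(\Omega)\cap H^1_0(\Omega)\subset C(\overline\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. Fix $M,k,R>0$ and a closed convex set $K\subset H_0^1(\Omega)$ containing $0$. Put $K_+=\{y\in K\cap\mathcal H: y\ge0\}$. Problem $(\mathcal P)$ is

$$\min\ J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac M2\|u\|^2 \tag{1.1}$$

subject to $(y,\xi)=0$ and

$$Ay=u+\xi,\qquad y\in K_+,\qquad \|u\|\le k,\qquad \xi\ge0. \tag{1.2}$$

The source term is zero, as in Sections 2 and 3 of [4]. In the relaxed problem $(\mathcal P_\alpha)$, the condition $(y,\xi)=0$ is replaced by

$$(y,\xi)\le\alpha,\qquad \|\xi\|\le R. \tag{1.3}$$

The optimality system $(\mathcal S_\alpha)$ of [4, Theorem 2.6 and Remark 2.4] consists of (1.2), (1.3) and the following relations, with $q\in L^2(\Omega)$ and $\lambda\ge0$:

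$$L(w-y)\ge0\quad\forall w\in K_+,\qquad\text{where } L(h)=(y-y_d+\lambda\xi,h)+(q,Ah), \tag{1.4}$$

$$(Mu-q,v-u)\ge0\quad\text{whenever }\|v\|\le k, \tag{1.5}$$

$$(\lambda y-q,\zeta-\xi)\ge0\quad\text{whenever }\zeta\ge0,\ \|\zeta\|\le R, \tag{1.6}$$

$$\lambda[(y,\xi)-\alpha]=0. \tag{1.7}$$

Every local solution of $(\mathcal P_\alpha)$ satisfies it, because variations towards the triples $(0,v,0)$, $\|v\|\le k$, verify the regularity condition of [17].

Problem $(\mathcal P)$ has a unique optimal pair $[y^*,u^*]$ (Lemma 2.1). Consider the pointwise constraints

$$K=\{y\in H^1_0(\Omega):y\le y_b\text{ a.e.}\},\qquad y_b:\Omega\to[0,+\infty]\text{ measurable}. \tag{1.8}$$

Let $\mathcal E_s(\alpha)$ be the supremum of $\|u-u^*\|$ over all such $K$, all $y_d$ with $\|y_d\|_{C^s(\overline\Omega)}\le1$, and all solutions of $(\mathcal S_\alpha)$. Our main result is that, for every $s\ge0$ and all small $\alpha$,

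$$c\,\alpha^{\theta(s)}\le\mathcal E_s(\alpha)\le C\,\alpha^{\theta(s)},\qquad \theta(s)=\min\Big\{\frac{s}{2s+6},\frac17\Big\}, \tag{1.9}$$

with $c,C>0$ depending only on $\Omega,M,k,R,s$. Thus smoothness of the target helps up to $s=6/5$ and no further. The lower bound needs no state constraint. The upper bound needs no Slater point, strict complementarity or regularity of the free boundary.

Section 2 gives the basic estimates. The lower and upper bounds are proved in Sections 3 and 4. Section 5 shows that convergence itself fails for the general convex sets $K$ allowed in [4].

Below, $B_t(x)$ is an open ball and $|S|$ is the measure of a set $S$. The $H^2$ regularity and the comparison principle for obstacle problems are used freely [10].

## 2 Estimates for the Relaxed System

The first lemma is the observation of Christof and Wachsmuth [7], adapted to our constraints.

**Lemma 2.1** *Problem $(\mathcal P)$ has exactly one local solution. It is global, $u^*=Ay^*$, and $y^*$ minimizes $J(y,Ay)$ over $\{y\in K_+:\|Ay\|\le k\}$.*

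*Proof.-* For an admissible triple, $Ay=0$ a.e. on $\{y=0\}$, so $\xi=-u1_{\{y=0\}}$. If $\xi\ne0$, the controls $u+t\xi$, $0<t\le1$, have the same state and smaller norm. This reduces $(\mathcal P)$ to the stated strongly convex problem. ∎

If $K=H^1_0(\Omega)$ and $\|y_d\|<k\sqrt M$, comparison with $[0,0]$ gives $\|u^*\|<k$. Hence, in that case,

$$(y^*-y_d,h)+M(u^*,Ah)\ge0\qquad\forall h\in\mathcal H,\ h\ge0. \tag{2.1}$$

For the rest of this section, assume (1.8) and fix a solution of $(\mathcal S_\alpha)$, $\alpha\le1$. Constants depend only on $\Omega,M,k,R$ and a bound for $\|y_d\|$. Put

$$m=\lambda\xi,\qquad z=\lambda y-q,\qquad E=\{\xi>0\},\qquad e=y^*-y.$$

By (1.5), $q=\tau u$ for a number $\tau\ge M$, with $\tau=M$ if $\|u\|<k$. By (1.6), $z_+\xi=0$ and $z_-=\sigma\xi$ for a number $\sigma\ge0$, with $\sigma=0$ if $\|\xi\|<R$. In particular $q,u\ge0$ on $E$. Since $u+\xi=0$ a.e. on $\{y=0\}$, both $u$ and $\xi$ vanish there. Taking $w=0$ in (1.4) gives $\tau\|u\|^2\le\|y_d\|^2/4$, so $M\le\tau\le C$.

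**Lemma 2.2** *We have*

$$\tfrac M2\|u-u^*\|^2\le C\alpha^{1/2}+(m,e)-L(e), \tag{2.2}$$

$$\|\xi\|_{H^{-1}}\le C\alpha^{1/4},\qquad \|e\|_{W^{1,7/2}}\le C(\|u-u^*\|+\alpha^{1/7}). \tag{2.3}$$

*Proof.-* Let $\tilde y$ solve the obstacle problem with control $u$, with reaction $\tilde\xi=-u1_{\{\tilde y=0\}}$. By comparison $0\le\tilde y\le y$, so $\tilde y\in K_+$. Moreover,

$$\|\nabla(y-\tilde y)\|^2=(\xi-\tilde\xi,y-\tilde y)\le\alpha.$$

Taking $w=\tilde y$ in (1.4) gives $\tau\|\tilde\xi\|^2\le(y_d,y-\tilde y)\le C\alpha^{1/2}$. As $\xi=A(y-\tilde y)+\tilde\xi$, the first part of (2.3) follows.

The function $y-\tilde y$ is bounded in $H^2\subset W^{1,6}$, so interpolation gives $\|y-\tilde y\|_{W^{1,7/2}}\le C\alpha^{5/28}$. Together with $A(y^*-\tilde y)=u^*-u-\tilde\xi$, this proves the second part.

Since $[\tilde y,u]$ is admissible for $(\mathcal P)$, we have $J(y^*,u^*)\le J(y,u)+C\alpha^{1/2}$. On the other hand, by (1.5),

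$$\begin{aligned}J(y^*,u^*)-J(y,u)-\tfrac M2\|u-u^*\|^2&\ge(y-y_d,e)+(q,u^*-u)\\&=L(e)-(m,e)+(q,\xi).\end{aligned}$$

As $(q,\xi)\ge0$, we obtain (2.2). ∎

The term $m$ in (1.4) works against the target. The next lemma shows that, for large $\lambda$, it cancels at most half of it. Testing with a resolvent is a device of Brezis and Stampacchia [5].

**Lemma 2.3** *If $2\lambda R>\|y_d\|$, then a.e. on $E$*

$$0<m\le\tfrac12y_d,\qquad q=\lambda y,\qquad \lambda^2y\le\tau y_d. \tag{2.4}$$

*Proof.-* Let $\zeta=\xi1_S$ with $S$ measurable, and let $t>0$. Solve the obstacle problem

$$w+tAw=y+tAy-t\zeta+t\pi,\qquad w\in\mathcal H,\quad w,\pi\ge0,\quad w\pi=0.$$

Comparison gives $w\le y$, so $w\in K_+$. Since $Aw=0$ a.e. on $\{w=0\}$, we have $\pi\le(-u-y/t)_+$. Thus $z>0$ wherever $\pi>0$, and $\pi\to0$ in $L^2$ as $t\to0$.

The function $h=(y-w)/t\ge0$ solves $h+tAh=\zeta-\pi$. Hence $\|h\|\le\|\zeta\|$ and $h\to\zeta$ in $L^2$. Also

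$$t(z,Ah)=(z,\zeta-\pi-h)\le\sigma(\xi,h-\zeta),$$

which is nonpositive if $\zeta=\xi$ or $\sigma=0$. In either case, $L(h)\le0$ and $q=\lambda y-z$ give $(y-y_d+m+\lambda Ay,h)\le0$. In the limit,

$$(y-y_d+2m+\lambda u,\zeta)\le0.$$

The choice $\zeta=\xi$ yields $2\lambda\|\xi\|\le\|y_d\|$. So $\|\xi\|<R$ and $\sigma=0$. Now $S$ is arbitrary, and on $E$ we have $z=0$ and $2m+\lambda u\le y_d$. This gives (2.4). ∎

**Remark 2.1** *For a global solution of $(\mathcal P_\alpha)$, the proof of Lemma 2.2 gives $J(\tilde y,A\tilde y)\le J(y^*,u^*)+C\alpha^{1/2}$. Strong convexity then yields $\|u-u^*\|\le C\alpha^{1/4}$. The slow rates in (1.9) therefore come from nonglobal solutions of $(\mathcal S_\alpha)$.*

## 3 Lower Bounds

Here $K=H^1_0(\Omega)$. We construct the solution first and read off the target. Suppose that $y,u\in\mathcal H$, $\xi,\nu,g\in L^2(\Omega)$ and $\lambda>0$ satisfy

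$$\begin{gathered}Ay=u+\xi,\qquad g=y+MAu+\lambda\xi-\nu,\\ y,\xi,\nu\ge0,\qquad z:=\lambda y-Mu\ge0,\qquad \nu y=z\xi=0.\end{gathered} \tag{3.1}$$

If $a>0$, $a\|u\|\le k$ and $a\|\xi\|\le R$, then $a[y,u,\xi]$, with multipliers $aMu$ and $\lambda$, solves $(\mathcal S_\alpha)$ for

$$y_d=ag,\qquad \alpha=a^2(y,\xi). \tag{3.2}$$

Our first example is a fine array of separate bumps. Fix balls $\omega,\omega'\Subset\Omega$ with disjoint closures, a function $D_0\in C^\infty(\overline\Omega)$, and $0\le\chi_0\in C_c^\infty(\omega)$, such that

$$D_0=-1\text{ near }\partial\omega,\qquad D_0\le0\text{ outside }\omega,\qquad D_0=0\text{ on }\omega',\qquad (D_0,\chi_0)>0.$$

For use in Section 5, also fix $0\le w\in C_c^\infty(\omega')$ with $0<\|Aw\|<k$ and $w\ge w_0>0$ on $\{Aw>0\}$. A small multiple of the standard bump will do, since it is subharmonic near the edge of its support. Put $G=w+MA^2w$.

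**Lemma 3.1** *Let $D\in D_0+C_c^\infty(\omega)$. For small $\ell>0$ there are $y_\ell,u_\ell,\xi_\ell\in C_c^\infty(\omega)$, $g_\ell\in D_0+C_c^\infty(\omega)$ and $r_\ell>0$ with the following properties.*

*(i) As $\ell\to0$, $g_\ell\rightharpoonup D$ in $L^2$, $\|g_\ell\|_{C^s}=O(\ell^{-s})$ for each $s\ge0$, $\|y_\ell\|+\|u_\ell\|+\|\xi_\ell\|=O(\ell^2)$, and $\ell^{-6}(y_\ell,\xi_\ell)$ has a finite positive limit.*

*(ii) For $t\in\{0\}\cup[\frac12,2]$, the triple $[\bar y,\bar u,\bar\xi]=[y_\ell+tw,u_\ell+tAw,\xi_\ell]$ satisfies (3.1) with $g=g_\ell+tG$. If $J_g$ denotes the cost with target $g$, then*

$$J_g(y,u)\ge J_g(\bar y,\bar u)+\tfrac12\|y-\bar y\|^2+\tfrac M4\|u-\bar u\|^2 \tag{3.3}$$

*whenever $y\in\mathcal H$, $Ay=u+\xi$, $y,\xi\ge0$, $(y,\xi)\le(\bar y,\bar\xi)$ and $\|y-\bar y\|_\infty\le r_\ell$.*

*Proof.-* Let $S=\{X:\operatorname{dist}(X,\mathbb Z^n)>1/3\}$. By Poincaré's inequality on the cubes of a grid, there is $\kappa\in(0,1]$ such that

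$$\kappa\int f^2\le\ell^2\int|\nabla f|^2+\int_{\ell S}f^2\qquad\forall f\in H^1(\mathbb R^n),\ \ell>0. \tag{3.4}$$

The radial solution of $A\phi=\kappa\phi$, $\phi(0)=1$, is positive on $\overline B_{1/4}$. Choose smooth radial functions $\Xi,Z\ge0$, compactly supported in $\{|X|<1/8\}$ and $\{1/8<|X|<1/4\}$ respectively, with

$$M\kappa\int\Xi=1,\qquad\int\phi\,\Xi=\int\phi Z.$$

Define $Y=\phi V$, where $V(1/4)=0$ and

$$V'(r)=-r^{1-n}\phi^{-2}\int_0^r\phi\,(\Xi-Z)\,t^{n-1}dt.$$

Then $V'\le0$, and $V$ vanishes near $1/4$. So $0\le Y\in C_c^\infty(B_{1/4})$, $Y>0$ on $B_{1/8}$, and $AY=\kappa Y+\Xi-Z$.

Choose a nonzero $F\in C_c^\infty(\omega)$ with $F\ge\max(0,D+1)$ in $\omega$, and $\chi\in C_c^\infty(\omega;[0,1])$ equal to $1$ near $\operatorname{supp}F$. Let $N\ge0$ be smooth and $\mathbb Z^n$-periodic, with mean $1$, with $N=0$ on $B_{1/4}$ and $N\ge1$ on $S$. Write $\Pi f(x)=\sum_{i\in\mathbb Z^n}F(\ell i)f(x/\ell-i)$ and set

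$$y_\ell=\ell^4\Pi Y,\qquad u_\ell=\ell^2\Pi(\kappa Y-Z),\qquad \xi_\ell=\ell^2\Pi\Xi,\qquad\lambda=M\kappa\ell^{-2},$$

$$\nu=(F-D)\big(1-\chi+\chi N(\cdot/\ell)\big),\qquad g_\ell=y_\ell+MAu_\ell+\lambda\xi_\ell-\nu.$$

Since $\Pi f\rightharpoonup F\int f$, we have $Au_\ell\rightharpoonup0$ and $\lambda\xi_\ell\rightharpoonup F$. Also $\nu\rightharpoonup F-D$ and $\ell^{-6}(y_\ell,\xi_\ell)\to\int F^2\int Y\Xi$. The remaining bounds in (i) follow by scaling.

For small $\ell$ the bumps lie in $\{\chi=1\}$, and (3.1) holds with $z=M\ell^2\Pi Z+t(\lambda w-MAw)$.

To prove (3.3), we localize an expansion of the kind used in [11], [1], [7]. Put $h=y-\bar y$ and $v=u-\bar u$. Expanding the quadratic function $J_g+\lambda(y,\xi)$ and using (3.1) gives

$$J_g(y,u)-J_g(\bar y,\bar u)\ge\tfrac12\|h\|^2+\tfrac M2\|v\|^2+(\nu,y)+\int I,\qquad I=z\xi+\lambda h(\xi-\bar\xi).$$

Take $\eta\in C_c^\infty(\omega;[0,1])$ equal to $1$ near $\operatorname{supp}\chi$. Where $\eta<1$, we have $I=(\lambda y-MtAw)\xi$. This is nonnegative if $r_\ell\le w_0/4$ and $\ell$ is small. Hence

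$$\int I\ge\lambda\int\eta^2h(Ah-v)\ge\lambda\|\nabla(\eta h)\|^2-\lambda\|h\nabla\eta\|^2-\frac{\lambda^2}M\|\eta h\|^2-\frac M4\|v\|^2.$$

By (3.4), this is at least $-\frac M4\|v\|^2-C_\ell\int_\Sigma h^2$, where $\Sigma=(\omega\cap\ell S)\cup\operatorname{supp}\nabla\eta$. On $\Sigma$ we have $\nu\ge1$ and $h=y$, so $h^2\le r_\ell\,\nu y$. Taking also $r_\ell\le1/C_\ell$ proves (3.3). ∎

**Theorem 3.1** *For every $s\ge0$ and all small $\alpha$, there are a target with $\|y_d\|_{C^s}\le1$ and a strict local solution of $(\mathcal P_\alpha)$, satisfying $(\mathcal S_\alpha)$, such that*

$$\|u-u^*\|\ge c\,\alpha^{s/(2s+6)}.$$

*Proof.-* Use Lemma 3.1 with $D=D_0$, $t=0$ and $\ell=C_1\alpha^{1/(2s+6)}$, and determine $a$ from (3.2). Then $a$ is comparable to $C_1^{-3-s}\ell^s$. For a large fixed $C_1$, the target $y_d=ag_\ell$ satisfies $\|y_d\|_{C^s}\le1$ and $\|y_d\|<k\sqrt M$. By (3.3) and homogeneity, $a[y_\ell,u_\ell,\xi_\ell]$ is a strict local solution. By (2.1),

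$$C\|u^*\|\ge(y^*,\chi_0)+M(u^*,A\chi_0)\ge a(g_\ell,\chi_0)\ge ca,$$

whereas $\|au_\ell\|\le Ca\ell^2$. ∎

**Remark 3.1** *Under (2.4), $8\lambda^3y\xi\le\tau y_d^2$. With (1.7), this shows that $\lambda\le C\alpha^{-1/3}$ for all solutions of $(\mathcal S_\alpha)$ under (1.8), in place of the order $\alpha^{-1}$ in [4]. The case $s=0$ above attains this order.*

In the second example the target does not oscillate. The reaction lies in one thin layer, near which the target is constant.

**Theorem 3.2** *For every $s\ge0$ and all small $\alpha$, there are a target with $\|y_d\|_{C^s}\le1$ and a solution of $(\mathcal S_\alpha)$ such that*

$$\|u-u^*\|\ge c\,\alpha^{1/7}.$$

*Proof.-* Assume $B_{2r_0}(0)\subset\Omega$, and let $\lambda=M\ell^{-2}$. We first solve (3.1) near the sphere $r=|x|=r_0$, with radial functions, $g=M$ and $\nu=0$. A small $b>0$ will be fixed below.

In the layer $|r-r_0|\le b\ell$, solve

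$$2Ay=\ell^2+\ell^{-2}y-\ell^2y/M,\qquad y(r_0)=\ell^4/2,\quad y'(r_0)=0.$$

Set $u=\ell^{-2}y$ and $\xi=Ay-u$. Then $z=0$ and $y+MAu+\lambda\xi=M$. By continuous dependence for ordinary differential equations,

$$\ell^{-4}y(r_0\pm\ell X)=Y(X)+O(\ell)\ \text{ in }C^1[0,b],\qquad Y(X)=\tfrac32\cos(X/\sqrt2)-1.$$

Also $\xi=\frac12\ell^2(1-Y+O(\ell))$. For small $b$, therefore, $y$ and $\xi$ are positive and comparable to $\ell^4$ and $\ell^2$ in the layer.

Outside the layer, set $\xi=0$ and continue $y,u$ as $C^1$ functions by $Ay=u$, $y+MAu=M$. On each side, all derivatives of these continuations are bounded independently of $\ell$ for $|r-r_0|\le r_0/2$. Let $t=\ell T$ be the distance from the layer. Taylor's formula gives

$$y=\ell^4P_b(T)+O((\ell+t)^5),\qquad u=-\ell^2P_b''(T)+O((\ell+t)^3),$$

$$P_b(T)=Y(b)\Big(1-\frac{T^2}2\Big)+Y'(b)\Big(T-\frac{T^3}6\Big)+\frac{T^4}{24}.$$

Since $P_0(T)=\frac18+\frac1{24}(T^2-3)^2$, we can fix $b>0$ so that, for all $T\ge0$,

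$$P_b(T)\ge c(1+T)^4,\qquad -P_b''(T)\le\tfrac12-\tfrac12T^2.$$

Hence there is $t_1>0$ such that, for small $\ell$ and $b\ell\le|r-r_0|\le2t_1$,

$$c(\ell+t)^4\le y\le M/8,\qquad u\le\tfrac34\ell^2.$$

There $\Delta z=M-y-\lambda u>0$. Since $z=z'=0$ on the edges of the layer, it follows that $z\ge0$.

Let $\phi_1>0$ be the first Dirichlet eigenfunction of $\Omega$, with eigenvalue $\mu_1$. Take a cutoff $0\le\chi\le1$ equal to $1$ for $|r-r_0|\le t_1$ and supported in $|r-r_0|<2t_1$. Put

$$\hat y=\chi y+(1-\chi)\phi_1,\qquad\hat u=A\hat y-\xi,\qquad g=\hat y+MA\hat u+\lambda\xi.$$

For $|r-r_0|\ge t_1$ we have $\hat u\le C\hat y$. So (3.1) holds in $\Omega$, with $\nu=0$, for small $\ell$. The function $g$ equals $M$ for $|r-r_0|<t_1$, and it is bounded in every $C^s(\overline\Omega)$ independently of $\ell$. Moreover, $(\hat y,\xi)$ is comparable to $\ell^7$ and $\lambda(\xi,\phi_1)\ge c\ell$.

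Take $\ell=C_1\alpha^{1/7}$. The factor $a$ in (3.2) is comparable to $C_1^{-7/2}$. For a large fixed $C_1$, the bounds $k,R$ are respected, $\|ag\|_{C^s}\le1$, and (2.1) applies. With $h=\phi_1$ it gives

$$ca\ell\le(y^*-a\hat y,\phi_1)+M(u^*-a\hat u,A\phi_1)\le(\mu_1^{-1}+M\mu_1)(u^*-a\hat u,\phi_1),$$

because $A(y^*-a\hat y)\le u^*-a\hat u$. ∎

## 4 The Matching Upper Bound

**Theorem 4.1** *Assume (1.8), $y_d\in C^s(\overline\Omega)$ and $0<\alpha\le1$. Every solution of $(\mathcal S_\alpha)$ satisfies*

$$\|u-u^*\|\le C\alpha^{\theta(s)},$$

*where $C$ depends only on $\Omega,M,k,R,s$ and a bound for $\|y_d\|_{C^s}$.*

The case $s=0$ is trivial, so we may assume $0<s\le6/5$. Put $\delta=\alpha^{s/(2s+6)}\ge\alpha^{1/7}$. By Lemma 2.2 it suffices to prove

$$(m,e)-L(e)\le C\delta\|e\|_{W^{1,7/2}}. \tag{4.1}$$

If $2\lambda R\le\|y_d\|$, this follows from $L(e)\ge0$ and (2.3). We therefore assume (2.4). The plan is to offset as much of $m$ as possible against the multiplier of $y\ge0$, and to show that the rest is small or confined to thin layers.

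Let $\varphi=e_+$, extended by zero, and $O=\{\varphi>0\}$. If $0\le\chi\in C_c^\infty(O)$, then $y+t\chi\le\max(y,y^*)\le y_b$ for small $t>0$. So (1.4) gives a Radon measure $\nu\ge0$ on $O$ with

$$Aq=y_d-y-m+\nu\quad\text{in }O. \tag{4.2}$$

If also $\chi\le1$, then $y+(1-\chi)e\in K_+$, whence $L(e)\ge L(\chi e)=\int\chi\varphi\,d\nu$. Letting $\chi\uparrow1_O$, we get

$$(m,e)-L(e)\le\int\varphi m-\int_O\varphi\,d\nu. \tag{4.3}$$

On $\{y_d>0\}$, define the length $\ell(x)=(\alpha/(\delta y_d(x)))^{1/6}$. Set

$$E'=\{x\in E:y\le\ell^4y_d\},\qquad m'=m1_{E'},\qquad m''=m-m',\qquad\mu=\nu+m''dx.$$

After removing a null set, $E'$ is a Borel set of Lebesgue points of $q$ at which (2.4) holds. On $E\setminus E'$, (2.4) gives $\lambda\le\sqrt\tau\,\ell^{-2}$, and so $y\xi\ge\ell^6y_d\,m/\sqrt\tau$. On $E$ it gives $q^2\le\tau y_dy$. Therefore

$$\int m''\le C\delta,\qquad 0\le q\le C\ell^2y_d\ \text{ on }E'. \tag{4.4}$$

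Extend $y_d$ to a $C^s$ function supported in a fixed ball. Let $\beta=\min(s,1)$ and $W=O\cap\{y_d>0\}$. Call a ball $B\subset W$ of radius $r$ *regular* if

$$\sup_B\varphi\le2\inf_B\varphi,\qquad (2r)^\beta[y_d]_{\beta,B}\le\inf_By_d,$$

where the bracket is the Hölder seminorm. On such a ball, $y_d$ varies by a factor of at most $2$. Every ball inside a regular ball is regular. So the largest radius $\rho(x)$ of a regular ball centred at $x\in W$ is positive, bounded and $1$-Lipschitz.

Let $U$ be the set of $x\in E'\cap W$ such that

$$\int_{B_t(x)}\varphi\,d\mu\le\int_{B_{5t}(x)}\varphi m'\qquad\text{for all }0<t<\rho(x).$$

Vitali's covering lemma, applied to the balls where this fails, gives $\int_{E'\setminus U}\varphi m'\le\int_O\varphi\,d\mu$. By (4.3) and (4.4),

$$(m,e)-L(e)\le C\delta\|\varphi\|_\infty+\int_U\varphi y_d. \tag{4.5}$$

We also need a version of $U$ with a larger constant. For $T>0$, let $U_T$ be the set of $x\in E'\cap W$ with $\rho(x)\ge5T$ and

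$$\mu(B_t(x))\le10^5\,m'(B_{5t}(x))\qquad\text{for all }0<t\le T. \tag{4.6}$$

Here functions are identified with measures. A point $x\in U$ satisfies (4.6) with $2$ in place of $10^5$, for every $T\le\rho(x)/5$.

In the next four lemmas, $\gamma,\ell,\rho$ denote the values of $y_d,\ell,\rho$ at the point $x$, and $B_t=B_t(x)$. Fix a radial $\Phi\in C_c^\infty(B_1(0))$ with $\Phi\ge0$ and $\int\Phi=1$. Put $\Phi_t=t^{-n}\Phi(\cdot/t)$ and $H_t=D^2(q*\Phi_t)$.

**Lemma 4.1** *If $x\in U_T$ and $\ell\le t\le T/2$, then*

$$\int_{B_t}y\le C\gamma t^{n+4},\qquad\int_{B_t}|q|\le C\gamma t^{n+2}.$$

*Proof.-* By (2.4), (4.2) and (4.6), both $\nu(B_r)$ and $(Aq)(B_r)$ are at most $C\gamma r^n$ for $r\le T$. The spherical mean of $q$ about $x$ satisfies $\bar q'(r)=-(Aq)(B_r)/|\partial B_r|$. Since $q(x)\ge0$, we get $\bar q(r)\ge-C\gamma r^2$. The same formula and $\tau Ay\ge q$ give

$$\bar y(r)\le y(x)+C\gamma r^4\le C\gamma(\ell^4+r^4).$$

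This proves the first estimate, also on $B_{2t}$.

It follows that $|Aq|(B_{2t})\le C\gamma t^n$. In $B_{2t}$, write $q=h+p$, where $p$ is the Green potential of $Aq$ and $h$ is harmonic. Then $\int_{B_{2t}}|p|\le C\gamma t^{n+2}$. Using $y\ge0$, we have on $B_t$

$$h=h*\Phi_t\le\tau\,y*|A\Phi_t|+|p|*\Phi_t\le C\gamma t^2.$$

Thus $\int_{B_t}q_+\le C\gamma t^{n+2}$. The lower bound for $\bar q$ gives the same estimate for $q_-$. ∎

We shall use the following result of Ambrosio, Ponce and Rodiac [2, Theorem 1.1]: *if $Q\in L^1_{loc}$ and $\Delta Q$ is a locally finite measure, then the absolutely continuous part of $\Delta Q$ vanishes a.e. on $\{Q=0\}$.* (For $n=1$, add a dummy variable.) Our use of quadratic blow-ups is modelled on Caffarelli's study of singular points [6].

**Lemma 4.2** *For every $\eta>0$ there is $\varepsilon>0$, depending only on $\eta$ and the quantities listed in Theorem 4.1, with the following property. If $x,x'\in U_T$, $|x'-x|\le t$ and $\ell/\varepsilon\le t\le\varepsilon T$, then*

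$$\operatorname{tr}H_t(x)\le-\gamma/2,\qquad |H_t(x)(x'-x)|\le\eta\gamma t.$$

*Proof.-* Suppose this fails along a sequence of data, solutions, points and radii with $\varepsilon\to0$. We omit the index. Put $\tilde q(X)=q(x+tX)/(\gamma t^2)$, and rescale (4.2) accordingly.

On compact sets, $y_d/\gamma\to1$ uniformly, by the definition of $\rho$. Also $y/\gamma\to0$ in $L^1_{loc}$ by Lemma 4.1, since $t\to0$. The rescaled $m$ and $\nu$ have locally bounded mass, and $\tilde q$ is bounded in $L^1_{loc}$. Hence a subsequence of $\tilde q$ converges in $L^1_{loc}(\mathbb R^n)$ to some $Q$. By (2.4) and Lemma 4.1,

$$AQ\ge\tfrac12,\qquad\int_{B_r(0)}|Q|\le Cr^{n+2}\quad\forall r>0.$$

By the result quoted above, $Q\ne0$ a.e. But $|\tilde q|\le C\varepsilon^2$ on bounded parts of the rescaled set $E'$, by (4.4). So the measure of these parts tends to zero, and the rescaled $m'$ tends to zero in $L^1_{loc}$. By (4.6), the rescaled $\nu$ and $m''$ tend to zero as well.

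Thus $AQ=1$. By Liouville's theorem and the growth bound, $Q$ is a homogeneous quadratic polynomial. Moreover $H_t(x)/\gamma\to D^2Q$, whose trace is $-1$.

We may assume that $(x'-x)/t\to X'$. Lemma 4.1 at $x'$ gives $\int_{B_r(X')}|Q|\le Cr^{n+2}$ for all $r$. Hence $D^2Q\,X'=\nabla Q(X')=0$. Both conclusions therefore hold far along the subsequence, a contradiction. ∎

**Lemma 4.3** *If $x\in U$ and $\ell\le t\le\rho/10$, then*

$$|t\,\partial_tH_t(x)|\le C\gamma\big[(\ell/t)^{1/2}+(t/\rho)^\beta\big].$$

*Proof.-* Let $0<t\le\rho/10$ and $F=U_t\cap B_t$. We first bound $|F|$ by the covering argument for flat sets of [12]. Let $x'\in F$ and $2\ell/\varepsilon\le r\le\varepsilon t$. By Lemma 4.2, $H_r(x')$ has an eigenvalue at most $-y_d(x')/(2n)$, and $F\cap B_r(x')$ lies within $2n\eta r$ of a hyperplane. This set is therefore covered by $C_n\eta^{1-n}$ balls of radius $\eta r$ centred in $F$.

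Fix $\eta<1$ with $C_n\eta^{1/2}\le1$. Start from a cover of $F$ by boundedly many balls of radius $\varepsilon t$ centred in $F$, and refine it until the radius falls below $2\ell/\varepsilon$. Each step multiplies the total volume by at most $\eta^{1/2}$. Hence

$$|F|\le Ct^n(\ell/t)^{1/2}.$$

Every point of $(E'\cap B_t)\setminus U_t$ violates (4.6) at some radius not exceeding $t$. By Vitali's lemma, and since $x\in U$,

$$m'(B_t\setminus U_t)\le10^{-5}\mu(B_{2t})\le2\cdot10^{-5}\,m'(B_{10t}).$$

So $a(t)=m'(B_t)/(\gamma t^n)$ satisfies $a(t)\le C(\ell/t)^{1/2}+\frac1{10}a(10t)$. As $a\le C$ on $(0,\rho]$, iteration gives

$$a(t)\le C\big[(\ell/t)^{1/2}+t/\rho\big],\qquad 0<t\le\rho. \tag{4.7}$$

Since $\Phi$ is radial, $X\Phi(X)=\nabla\Psi(X)$ for some $\Psi\in C_c^\infty(B_1(0))$. With $\Psi_t=t^{-n}\Psi(\cdot/t)$, we have $t\partial_t\Phi_t=t^2A\Psi_t$. Consequently

$$|t\partial_tH_t(x)|=t^2\big|\big((Aq-\gamma)*D^2\Psi_t\big)(x)\big|\le Ct^{-n}|Aq-\gamma|(B_t).$$

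Finally, $|Aq-\gamma|\le|y_d-\gamma|+y+m'+\mu$. The definition of $\rho$ controls the first term and Lemma 4.1 the second. The last two are controlled by (4.6) and (4.7). ∎

**Lemma 4.4** *There is $c_0\in(0,\frac12)$ such that $|U\cap B_{c_0\rho}(x)|\le C\ell\rho^{n-1}$ for all $x\in U$.*

*Proof.-* Let $\varepsilon>0$ be small, $c_0=\varepsilon^2$ and $t_0=\varepsilon\rho$. We may assume $\ell\le\varepsilon^3\rho$, as otherwise the estimate is trivial. By Lemma 4.2, $H_{t_0}(x)$ has a unit eigenvector $v$ with eigenvalue at most $-\gamma/(2n)$.

Let $x',x''\in U\cap B_{c_0\rho}$ with $t=|x''-x'|\ge\ell/\varepsilon$. Both points lie in $U_{\rho/10}$, and $t\le t_0$. Integrating Lemma 4.3 at $x'$ gives

$$|H_t(x')-H_{t_0}(x')|\le C\gamma(\varepsilon^{1/2}+\varepsilon^\beta).$$

By Lemma 4.1, $|\nabla H_{t_0}|\le C\gamma/t_0$ on $B_{t_0}$, so $|H_{t_0}(x')-H_{t_0}(x)|\le C\gamma\varepsilon$. Now apply Lemma 4.2 at $x'$ with $\eta=1/(8n)$. For small fixed $\varepsilon$ we obtain

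$$|H_{t_0}(x)(x''-x')|<\gamma t/(2n).$$

Hence $x''-x'$ is not parallel to $v$. Every line parallel to $v$ thus meets $U\cap B_{c_0\rho}$ in a set of diameter at most $\ell/\varepsilon$. Fubini's theorem gives the result. ∎

*Proof of Theorem 4.1.-* Put $d=6s/(6+s)\le1$ and $\psi=(y_d)_+^{1/s}$. The definitions of $\ell$ and $\delta$ give $y_d\ell^d=\delta\psi^d$. By Lemma 4.4, for $x\in U$, the density of $U$ in $B_{c_0\rho(x)}(x)$ is at most $C\min(1,\ell/\rho)\le C(\ell/\rho)^d$. Each of $\varphi,y_d,\ell,\rho$ varies by a bounded factor on this ball. Vitali's lemma, applied to the balls of one fifth the radius, gives

$$\int_U\varphi y_d\le C\int_W\varphi y_d(\ell/\rho)^d\le C\delta\int_W\varphi\,(1+\psi/\rho). \tag{4.8}$$

For $x\in W$, the ball $B=B_{2\rho(x)}(x)$ is not regular. Hence

$$\varphi(x)\le2\operatorname{osc}_B\varphi\qquad\text{or}\qquad y_d(x)\le2(4\rho)^\beta[y_d]_{\beta,B}.$$

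In the first case, Morrey's inequality with $p=13/4>n$ gives $\varphi/\rho\le C(\mathcal M|\nabla\varphi|^p)^{1/p}$, where $\mathcal M$ is the maximal operator. By the maximal theorem, the integral of this function over $\Omega$ is at most $C\|\nabla\varphi\|_{L^{7/2}}$.

In the second case, $\psi/\rho\le C$ if $s\le1$. If $s>1$, then $y_d\le C(\rho|\nabla y_d|+\rho^s)$ at $x$, so $\psi/\rho\le C(1+|\nabla\psi|)$. Moreover $\int_{\{y_d>0\}}|\nabla\psi|\le C$, by a known argument on roots (see [8]). Indeed, on a coordinate line, let $I$ be a maximal interval where $\partial_iy_d\ne0$. The derivative vanishes at its ends, so $y_d$ is monotone on $I$ with oscillation at most $C|I|^s$. The variation of $\psi$ on $I$ is then at most $C|I|$, and we sum over the intervals and integrate over the lines.

Thus the right side of (4.8) is at most $C\delta\|e\|_{W^{1,7/2}}$. With (4.5), this proves (4.1). ∎

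Theorems 3.1, 3.2 and 4.1 together prove (1.9).

**Remark 4.1** *Estimate (1.9) is a worst-case statement: the targets of Section 3 depend on $\alpha$. For $s\le6/5$ the worst order is attained by strict local solutions. We do not claim that the points in Theorem 3.2 are local solutions.*

## 5 The Problem with One Linear State Constraint

Theorem 4.1 allows arbitrarily rough pointwise bounds. It does not extend to general convex constraints, although $(\mathcal P)$ still has only one local solution. In the following example all data are independent of $\alpha$.

**Theorem 5.1** *There are $y_d\in C^\infty(\overline\Omega)$, $\Lambda\in H^{-1}(\Omega)$, $b>0$ and $\alpha_j\to0$ with the following property. For $K=\{y:\langle\Lambda,y\rangle\le b\}$, the problems $(\mathcal P_{\alpha_j})$ have local solutions whose states and controls converge in $L^2\times L^2$ to a pair which is admissible for $(\mathcal P)$ but not locally optimal.*

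*Proof.-* With $D_0,\chi_0,w,G$ as in Section 3, put $y_d=2G+D_0$ and $b=(G,w)>0$. We construct $\Lambda_j=G+\Gamma_j$, with $\Gamma_j\in C_c^\infty(\omega)$, and numbers $\varepsilon_j>0$ by induction. Start with $\Gamma_0=0$ and $\varepsilon_0\|\chi_0\|_{H^1_0}<(D_0,\chi_0)$.

Given $\Gamma_{j-1}$, apply Lemma 3.1 with $D=D_0-\Gamma_{j-1}$. For small $\ell$, the equation

$$\sigma(\sigma-1)b=(D_0-g_\ell,y_\ell)$$

has a root $\sigma$ which tends to $1$ as $\ell\to0$. Put $\Gamma_j=(D_0-g_\ell)/\sigma$. Let $[\bar y,\bar u,\bar\xi]$ be the triple of Lemma 3.1 with $t=2-\sigma$, and let $\alpha_j=(\bar y,\bar\xi)$. Then

$$g_\ell+tG=y_d-\sigma\Lambda_j,\qquad(\Lambda_j,\bar y)=b. \tag{5.1}$$

As $\ell\to0$, $\Gamma_j\to\Gamma_{j-1}$ weakly in $L^2$, hence strongly in $H^{-1}$. Fix $\ell$ so small that $\|\bar u\|<k$, $\|\bar\xi\|<R$ and

$$\|\Gamma_j-\Gamma_{j-1}\|_{H^{-1}}\le2^{-j}\min_{i<j}\varepsilon_i,\qquad \alpha_j+\|\bar y-w\|+\|\bar u-Aw\|\le1/j. \tag{5.2}$$

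Now consider any $\Lambda$ with $\|\Lambda-\Lambda_j\|_{H^{-1}}\le\varepsilon$. Minimize $J$ over the admissible triples of $(\mathcal P_{\alpha_j})$, for this $\Lambda$, which satisfy $\|y-\bar y\|_\infty\le r_\ell$. This set is weakly sequentially compact. For small $\varepsilon$ it contains $(1-C\varepsilon)[\bar y,\bar u,\bar\xi]$. A minimizer therefore exists, and it satisfies

$$J(y,u)\le J(\bar y,\bar u)+C\varepsilon,\qquad(\Lambda_j,y)\le b+C\varepsilon.$$

By (5.1), $J_g$ differs from $J+\sigma(\Lambda_j,y)$ by a constant. So (3.3) gives $\|y-\bar y\|^2+\|u-\bar u\|^2\le C\varepsilon$. The states are bounded in $H^2$, so $\|y-\bar y\|_\infty$ is also small with $\varepsilon$. Choose $\varepsilon_j$ so that, for $\varepsilon=\varepsilon_j$,

$$\|y-\bar y\|_\infty<r_\ell,\qquad\|y-\bar y\|+\|u-\bar u\|\le1/j.$$

The minimizer is then a local solution of $(\mathcal P_{\alpha_j})$. This completes the induction.

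By (5.2), $\Gamma_j$ converges in $H^{-1}$ to some $\Gamma$ with $\|\Gamma-\Gamma_j\|_{H^{-1}}\le\varepsilon_j$ for all $j\ge0$. For $\Lambda=G+\Gamma$, all the local solutions above exist, and their states and controls converge to $[w,Aw]$.

Finally, $\langle\Lambda,w\rangle=b$. The function $h=\chi_0-b^{-1}\langle\Gamma,\chi_0\rangle w$ satisfies $\langle\Lambda,h\rangle=0$, so $[w+th,A(w+th)]$ is admissible for $(\mathcal P)$ for small $t\ge0$. The derivative of its cost at $t=0$ is

$$(G-y_d,h)=\langle\Gamma,\chi_0\rangle-(D_0,\chi_0)<0.$$

Hence $[w,Aw]$ is not locally optimal. ∎

## References

[1] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for optimal control of the obstacle problem, arXiv:1810.08556.

[2] L. Ambrosio, A. C. Ponce, R. Rodiac, Critical weak-$L^p$ differentiability of singular integrals, *Rev. Mat. Iberoam.*, vol. 36, 2020; arXiv:1810.03924.

[3] M. Bergounioux, Optimal control of an obstacle problem, *Appl. Math. Optim.*, vol. 36, 1997.

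[4] M. Bergounioux, D. Tiba, Optimal control for the obstacle problem with state constraints, *ESAIM: Proceedings*, vol. 4, 1998, pp. 7-19.

[5] H. Brezis, G. Stampacchia, Sur la régularité de la solution d'inéquations elliptiques, *Bull. Soc. Math. France*, vol. 96, 1968.

[6] L. A. Caffarelli, The obstacle problem revisited, *J. Fourier Anal. Appl.*, vol. 4, 1998.

[7] C. Christof, G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem, arXiv:1906.09065.

[8] M. Ghisi, M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, vol. 12, 2013.

[9] M. Hintermüller, I. Kopacka, Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm, *SIAM J. Optim.*, vol. 20, 2009.

[10] D. Kinderlehrer, G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

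[11] K. Kunisch, D. Wachsmuth, Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities, *ESAIM: COCV*, vol. 18, 2012.

[12] P. Mattila, M. Vuorinen, Linear approximation property, Minkowski dimension, and quasiconformal spheres, *J. London Math. Soc.*, vol. 42, 1990.

[13] F. Mignot, J.-P. Puel, Optimal control in some variational inequalities, *SIAM J. Control Optim.*, vol. 22, 1984.

[14] I. Neitzel, G. Wachsmuth, First-order conditions for the optimal control of the obstacle problem with state constraints, arXiv:2012.15324.

[15] A. Schiela, D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities, ZIB-Report 11-23, 2011.

[16] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM J. Optim.*, vol. 11, 2001.

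[17] J. Zowe, S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, *Appl. Math. Optim.*, vol. 5, 1979.
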